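# A short convergence proof and the exact penalty range for the Jacobian augmented Lagrangian method for strongly monotone structured variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan (2016) states that the augmented Lagrangian method with full Jacobian decomposition converges on solvable separable variational inequalities with $m$ continuous, $\mu_i$-strongly monotone blocks whenever $(m-1)\beta\|B_i\|^2\le 2\mu_i$ for all $i$. Here $\beta>0$ is the penalty parameter and the $B_i$ are the constraint matrices. We show that this statement is false for every $m\ge2$. Under the same assumptions on the problem, we give a short proof of convergence when $(3m-4)\beta\|B_i\|^2<2\mu_i$ for all $i$. For $m\ge2$, neither this constant nor the strict inequality can be relaxed. More precisely, for any given $B_i$, $\mu_i$ and $\beta$, the method converges on all such problems from all starting points if and only if one explicit matrix is positive definite. For convex minimization, sufficiency of this matrix condition also follows from a theorem of Ma, Cai, Jiang and Han. Our proof is direct and does not require the mappings to be gradients.

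*2020 Mathematics Subject Classification.* 65K15, 49M27, 90C33.

*Key words and phrases.* Variational inequality, augmented Lagrangian method, Jacobian decomposition, strong monotonicity, counterexample.

## 1. Introduction

Let $\mathcal Y_i\subseteq\mathbb R^{n_i}$, $g_i:\mathcal Y_i\to\mathbb R^{n_i}$ and $B_i\in\mathbb R^{l\times n_i}$ be given for $i=1,\dots,m$, and let $b\in\mathbb R^l$. Write $\mathcal Y=\prod_i\mathcal Y_i$, $g(y)=(g_1(y_1),\dots,g_m(y_m))$ and $B=[B_1\ \cdots\ B_m]$. The separable variational inequality asks for $v^*=(y^*,\lambda^*)\in\mathcal Y\times\mathbb R^l$ such that

$$
By^*=b,\qquad (y-y^*)^T\big(g(y^*)-B^T\lambda^*\big)\ge0\quad\forall y\in\mathcal Y. \tag{1}
$$

This is problem (1)–(2) of [11], with the unconstrained multiplier block written as an equation. When $g_i=\nabla\phi_i$ with $\phi_i$ convex, it is the optimality system for minimizing $\sum_i\phi_i(y_i)$ over $y\in\mathcal Y$ subject to $By=b$.

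Augmented Lagrangian methods for (1) can update the blocks one after another or all at once. The first choice gives the alternating direction method, whose multi-block form Han and Yuan [4] analyzed under strong convexity. The second gives the full Jacobian decomposition, recalled in Section 3. He, Hou and Yuan [5] showed that it can diverge. Convergence is known for nearly orthogonal $B_i$ of full column rank (Deng, Lai, Peng and Yin [2]) and, with a parameter restriction, for strongly convex objectives (Wang, Desai and He [10]).

Seeking to improve [10], Yan [11, Theorem 3.3] asserts convergence for continuous, $\mu_i$-strongly monotone $g_i$ and every penalty parameter in the range

$$
0<\beta\le\min_i\frac{2\mu_i}{(m-1)\|B_i\|^2}. \tag{2}
$$

**That theorem is false for every $m\ge2$, so it cannot be proved as stated.** Example 3.1 gives a cycle of period two with $\beta$ strictly inside (2). We prove the strongest replacement that can be expressed in terms of the $B_i$, the $\mu_i$ and $\beta$. With the other hypotheses of [11] unchanged, convergence is guaranteed exactly when

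$$
3\beta B^TB\ \prec\ \operatorname{diag}\big(2\mu_iI+4\beta B_i^TB_i\big)_{i=1}^m \tag{3}
$$

(Theorem 3.3). In particular, for $m\ge 2$ the correct form of (2) has $3m-4$ in place of $m-1$ and a strict upper inequality (Corollary 3.4).

Conditions of type (3) are known in convex minimization. He, Ma and Yuan [6] found the optimal indefinite proximal term for the augmented Lagrangian method and applied it to Jacobian splitting. The corresponding step size bound $4/3$ for the primal-dual hybrid gradient method is treated by Li and Yan [7] and by Banert, Upadhyaya and Giselsson [1], with eigenvalue examples showing that it is tight. The closest work is that of Ma, Cai, Jiang and Han [8]. When the $g_i$ are gradients, their Theorem 3.1 implies that (3) is sufficient (see Remark 2), and they show that their constants are optimal. We therefore do not claim the condition itself as new.

The contributions here are the counterexample to [11], the converse for every choice of $B_i$, $\mu_i$ and $\beta$, and above all the short proof. It uses strong monotonicity once, expands one square, and applies the parallelogram law. Writing an energy in terms of the sum and the difference of consecutive iterates is a familiar device for three-level difference schemes [9]. The final cluster point argument is the standard one for Fejér monotone sequences.

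Section 2 fixes the notation and assumptions, Section 3 contains the counterexample and the proofs, and Section 4 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Thus $\|B_i\|^2$ is the largest eigenvalue of $B_i^TB_i$, denoted $\delta_{\max}(B_i^TB_i)$ in [11]. For any symmetric matrix $A$ we put $\|x\|_A^2=x^TAx$, and $A\succ0$ means that $A$ is positive definite.

**Definition 2.1.** For $\mu_i>0$, the mapping $g_i$ is *$\mu_i$-strongly monotone* if

$$
(x-x')^T\big(g_i(x)-g_i(x')\big)\ge\mu_i\|x-x'\|^2\qquad\forall x,x'\in\mathcal Y_i.
$$

Our assumptions on the problem are those of [11].

**Assumption A.** Each $\mathcal Y_i$ is nonempty, closed and convex, each $g_i$ is continuous and $\mu_i$-strongly monotone, and (1) has a solution.

Define the symmetric matrices

$$
U=\operatorname{diag}(\mu_iI_{n_i}),\qquad D=\operatorname{diag}(B_i^TB_i),\qquad N=B^TB-D,\qquad H=U+\beta D-\tfrac\beta2B^TB,
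$$

and

$$
P=H+\beta N=U+\tfrac\beta2B^TB,\qquad Q=H-\beta N=U+2\beta D-\tfrac{3\beta}2B^TB. \tag{4}
$$

The matrix $P$ is always positive definite, and condition (3) says that $Q\succ0$.

## 3. Convergence analysis

We first recall the method.

**Augmented Lagrangian method with full Jacobian decomposition**

**S0.** Take $\beta>0$ and $v^0=(y^0,\lambda^0)\in\mathcal Y\times\mathbb R^l$, and put $k=0$.

**S1.** For $i=1,\dots,m$ in parallel, find $y_i^{k+1}\in\mathcal Y_i$ such that, for all $y_i\in\mathcal Y_i$,

$$
(y_i-y_i^{k+1})^T\Big\{g_i(y_i^{k+1})-B_i^T\lambda^k+\beta B_i^T\Big(B_iy_i^{k+1}+\sum_{j\ne i}B_jy_j^k-b\Big)\Big\}\ge0.
$$

**S2.** Put

$$
\lambda^{k+1}=\lambda^k-\beta(By^{k+1}-b), \tag{5}
$$

increase $k$ by one, and return to S1.

A continuous, strongly monotone variational inequality on a nonempty closed convex subset of a Euclidean space has exactly one solution [3, Theorem 2.3.3]. Hence S1 is well defined. Summing its inequalities over $i$ gives

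$$
(y-y^{k+1})^T\big\{g(y^{k+1})-B^T\lambda^k+\beta(Dy^{k+1}+Ny^k-B^Tb)\big\}\ge0\quad\forall y\in\mathcal Y. \tag{6}
$$

**Example 3.1 (the range (2) does not ensure convergence).** Let $m\ge2$ and take

$$
\mathcal Y_i=\mathbb R,\qquad B_i=1,\qquad b=0,\qquad g_i(y_i)=(3m-4)y_i,\qquad\beta=2.
$$

Assumption A holds with $\mu_i=3m-4$, and the only solution is $v^*=0$. Since $3m-4>m-1$, the value $\beta=2$ lies strictly inside (2). The method reads

$$
(3m-2)\,y_i^{k+1}=\lambda^k-2\sum_{j\ne i}y_j^k,\qquad\lambda^{k+1}=\lambda^k-2\sum_{i=1}^m y_i^{k+1}.
$$

It maps $(1,\dots,1,-m)$ to $(-1,\dots,-1,m)$. By linearity, this starting point gives $v^k=(-1)^kv^0$, which does not converge.

**Remark 1.** The argument in [11] fails in the proof of its Lemma 3.2. The estimate following equation (15) there uses $\|\sum_iB_ix_i\|^2\le\sum_i\|B_ix_i\|^2$, which lacks a factor $m$. Restoring the factor replaces $m-1$ by $m(m-1)$ in that lemma. This exceeds the optimal constant $3m-4$ by $(m-2)^2$.

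The convergence proof rests on one inequality.

**Lemma 3.2.** *Let Assumption A hold, let $\beta>0$, and let $(y^*,\lambda^*)$ be any solution of (1). Put $e^k=y^k-y^*$ and $E_k=\|e^k\|_H^2+\beta^{-1}\|\lambda^k-\lambda^*\|^2$. Then*

$$
E_k-E_{k+1}\ \ge\ \tfrac12\|e^{k+1}+e^k\|_P^2+\tfrac12\|e^{k+1}-e^k\|_Q^2. \tag{7}
$$

*Proof.* Add (1) at $y=y^{k+1}$ to (6) at $y=y^*$. Strong monotonicity and the identity $B^Tb=(D+N)y^*$ give

$$
(\lambda^k-\lambda^*)^TBe^{k+1}\ \ge\ \|e^{k+1}\|_{U+\beta D}^2+\beta(e^{k+1})^TNe^k.
$$

By (5), $\lambda^{k+1}=\lambda^k-\beta Be^{k+1}$. Therefore

$$
\begin{aligned}
\beta^{-1}\big(\|\lambda^k-\lambda^*\|^2-\|\lambda^{k+1}-\lambda^*\|^2\big)
&=2(\lambda^k-\lambda^*)^TBe^{k+1}-\beta\|Be^{k+1}\|^2\\
&\ge2\|e^{k+1}\|_H^2+2\beta(e^{k+1})^TNe^k.
\end{aligned}
$$

Adding $\|e^k\|_H^2-\|e^{k+1}\|_H^2$ to both sides yields

$$
E_k-E_{k+1}\ \ge\ \|e^{k+1}\|_H^2+\|e^k\|_H^2+2\beta(e^{k+1})^TNe^k.
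$$

Since $P=H+\beta N$ and $Q=H-\beta N$, the right side equals that of (7). $\square$

**Theorem 3.3.** *Fix matrices $B_1,\dots,B_m$, moduli $\mu_1,\dots,\mu_m>0$ and $\beta>0$.*

*(a) If (3) holds, then for every problem satisfying Assumption A with these data and every starting point, $\{v^k\}$ converges to a solution of (1).*

*(b) If (3) fails, then for some problem satisfying Assumption A with these data and some starting point, $\{y^k\}$ does not converge.*

*Proof.* (a) The matrices $P$, $Q$ and $H=(P+Q)/2$ are positive definite. By (7), $E_k$ is nonnegative and nonincreasing. Hence $\{\lambda^k\}$ is bounded and the right side of (7) tends to zero. Thus $e^{k+1}+e^k\to0$ and $e^{k+1}-e^k\to0$, so $y^k\to y^*$.

Let $\bar\lambda$ be the limit of a subsequence of $\{\lambda^k\}$. Passing to the limit in (6) along this subsequence, and using the continuity of $g$, shows that $(y^*,\bar\lambda)$ solves (1). We may therefore apply Lemma 3.2 with $\lambda^*=\bar\lambda$. The resulting $E_k$ is nonincreasing and tends to zero along the subsequence. Hence $E_k\to0$, that is, $v^k\to(y^*,\bar\lambda)$.

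(b) Take $\mathcal Y_i=\mathbb R^{n_i}$, $g(y)=Uy$ and $b=0$. Assumption A holds, with the solution $v^*=0$, and the method becomes

$$
(U+\beta D)y^{k+1}+\beta Ny^k=B^T\lambda^k,\qquad\lambda^{k+1}=\lambda^k-\beta By^{k+1}. \tag{8}
$$

For $t\ge1$ consider the symmetric matrix

$$
R(t)=t(U+\beta D)-\beta N-\frac{\beta t}{1+t}B^TB.
$$

By hypothesis, $R(1)=Q$ is not positive definite. On the other hand, $R(t)/t\to U+\beta D\succ0$ as $t\to\infty$. The least eigenvalue of $R(t)$ is continuous in $t$, so $R(t)x=0$ for some $t\ge1$ and some $x\ne0$. Put

$$
y^k=(-t)^kx,\qquad\lambda^k=-\frac{\beta t}{1+t}By^k.
$$

The second equation in (8) then holds identically, and the first reduces to $R(t)x=0$. So these are the iterates of the method, and $\{y^k\}$ does not converge. $\square$

The corrected form of Yan's theorem follows.

**Corollary 3.4.** *Let Assumption A hold, and let $\beta>0$ satisfy*

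$$
(3m-4)\,\beta\,\|B_i\|^2<2\mu_i,\qquad i=1,\dots,m. \tag{9}
$$

*Then $\{v^k\}$ converges to a solution of (1) from every starting point. For $m=1$, every $\beta>0$ satisfies (9). For each $m\ge2$, the assertion becomes false if $3m-4$ is decreased or if equality is allowed in (9).*

*Proof.* The Cauchy–Schwarz inequality gives $\|\sum_iB_ix_i\|^2\le m\sum_i\|B_ix_i\|^2$, that is, $B^TB\preceq mD$. By (4),

$$
2Q\ \succeq\ 2U-(3m-4)\beta D.
$$

The right side is positive definite, by (9) if $m\ge2$ and trivially if $m=1$. So Theorem 3.3(a) applies. Example 3.1 has equality in (9) for every $i$, which proves the last assertion. $\square$

**Remark 2 (comparison with earlier proofs).** Suppose that $g_i=\nabla\phi_i$. In the variables $y^k$ and $w^k=\beta(By^k-b)-\lambda^k$, the method is the preconditioned primal-dual hybrid gradient method of [8] with

$$
K=B,\qquad M_1=\beta D,\qquad M_2=\beta^{-1}I,\qquad\Sigma_f=U,
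$$

and with dual function $w\mapsto b^Tw$. Condition (1.7) of [8] then reads $\frac43(\beta D+\frac12U)\succ\beta B^TB$, which is (3).

The proof in [8] converts the iteration into an alternating direction method with an indefinite proximal term. It splits that term by a spectral decomposition and then invokes a separate convergence theorem. The direct proof in [1], for scalar step sizes, combines four function value inequalities involving three consecutive iterates. Both papers treat more general convex saddle point problems and do not need strong convexity.

In the present setting, Lemma 3.2 replaces those steps. It also replaces Lemmas 3.1 and 3.2 of [11]. The cross term $(e^{k+1})^TNe^k$ is never estimated, and the indefinite matrix $N$ is never split. No function values occur, so nongradient mappings are covered as well.

## 4. Conclusion

The penalty range stated in [11] does not ensure convergence for any $m\ge2$. For solvable problems with continuous, strongly monotone blocks, the single inequality (7) proves convergence whenever $Q\succ0$, and in particular whenever $(3m-4)\beta\|B_i\|^2<2\mu_i$ for all $i$. If $Q$ is not positive definite, the method fails on a linear problem with the same matrices and moduli. Any further enlargement of the range must therefore use more information about the problem or the starting point.
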